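# Almost Optimality of the Orthogonal Greedy Algorithm Does Not Pass to the Orthogonal Super Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $\mu$-coherent dictionaries, Lebesgue-type inequalities for the orthogonal super greedy algorithm OSGA($s$) are known up to sparsity of order $1/(\mu s)$. We show that this range cannot be extended even if the orthogonal greedy algorithm (OGA) is assumed to be almost optimal at every sparsity level. For $0<\mu\le 1/320$ we construct one such dictionary, of coherence at most $\mu$, on which every OSGA($s$) with $s\ge2$ fails to terminate for some element of sparsity $\lfloor 1/(\mu s)\rfloor+2$. For any $\alpha>0$, a second such dictionary has, for every $s\ge 2$, a sparse element whose OSGA($s$) error after $n$ steps is at least $cn^{-1/2-\alpha}$. The exponent $1/2$ is the worst possible. Finally, for any two different step sizes, almost optimality for one does not imply it for the other, however small the coherence.

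**Keywords:** orthogonal super greedy algorithm; coherence; Lebesgue-type inequality; lower bound

**MSC:** 41A65; 41A25; 41A46

## 1. Introduction

Greedy algorithms build sparse approximations from a redundant system by adding its elements step by step. Liu and Temlyakov [1] proposed to save work by adding several elements in each step. Since then, the main error estimates for the one-element algorithm have been carried over to this faster version. We ask whether such a transfer is possible for an individual dictionary.

Let $\mathcal H$ be a real Hilbert space. A dictionary $\mathcal D\subset\mathcal H$ is a set of unit vectors, called atoms, with dense span. Its coherence is
$$\mu(\mathcal D)=\sup\{|\langle\varphi,\varphi'\rangle|:\varphi,\varphi'\in\mathcal D,\ \varphi\ne\varphi'\}.$$
We call $|\langle x,\varphi\rangle|$ the correlation of $\varphi$ with $x$, and put $\|x\|_{\mathcal D}=\sup_{\varphi\in\mathcal D}|\langle x,\varphi\rangle|$.

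**ORTHOGONAL SUPER GREEDY ALGORITHM (OSGA($s$))**

Put $f_0=f$ and $S_0=\emptyset$. For $n\ge0$:

1. Select $s$ distinct atoms having the largest correlations with $f_n$, and add them to $S_n$ to form $S_{n+1}$.
2. Let $f_{n+1}$ be the orthogonal projection of $f$ onto $S_{n+1}^\perp$.

The OGA is OSGA(1). Different ways of breaking ties give different realizations. In all our dictionaries the correlations with a fixed vector tend to zero, so the selection is always possible.

Let $\Sigma_m$ be the set of linear combinations of at most $m$ atoms, and let $\sigma_m(f)=\inf_{g\in\Sigma_m}\|f-g\|$. A Lebesgue-type inequality bounds $\|f_n\|$ by a multiple of $\sigma_m(f)$. After work of Tropp [2], Temlyakov and Zheltov [3] and others, Livshitz [4] proved the following.

**Theorem 1.** *For a dictionary of coherence $\mu$, the OGA satisfies $\|f_{2m}\|\le2.7\,\sigma_m(f)$ for all $f\in\mathcal H$ and $1\le m\le 1/(20\mu)$.*

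Shao, Chang, Ye, Zhang and Xing [5] obtained $\|f_{Am}\|\le2.24(1+\epsilon)\sigma_m(f)$ for OSGA($s$), with a constant $A\geq 2$. Their argument works under the condition $Am\mu s\le1/18$, and their statement also bounds $\mu$ from below. Thus their range is shorter than that of Theorem 1 by a factor of order $s$. The results under the restricted isometry property run in parallel: see [6,7] for the OGA and [8–10] for the OSGA.

On a particular dictionary the OGA may work far beyond $m=1/\mu$. Since each step of the OSGA selects a best atom together with some others, one might expect the OSGA to work in a longer range as well. To make this precise, we use two notions.

- OSGA($s$) is **almost optimal** for $\mathcal D$ if for every $C>1$ there is an integer $A$ such that
$$\|f_{Am}\|\le C\sigma_m(f)\quad\text{for all } f\in\mathcal H,\ \text{all } m\ge1\ \text{and all realizations.}\tag{1}$$
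- OSGA($s$) **fails at sparsity $k$** if some $f\in\Sigma_k$ has $f_n\neq0$ for all $n$ and all realizations. This rules out every Lebesgue-type inequality with $m\ge k$, whatever the constant and the number of steps.

Our first result concerns the range.

**Theorem 2.** *Let $t\ge1$ be an integer and $0<\mu\le 1/(160t(t+1))$. There is a dictionary of coherence at most $\mu$ with the following properties.*

1. *For every $s\le t$, OSGA($s$) is almost optimal, with $A$ depending only on $t$ and $C$.*
2. *For every $s>t$, OSGA($s$) fails at sparsity $\lfloor 1/(\mu s)\rfloor+2$.*

In this example the residuals never vanish, but they become small quickly. The next example shows that they can also decay slowly.

**Theorem 3.** *Let $0<\mu<1$ and $\alpha>0$. There is a dictionary of coherence at most $\mu$ with the following properties.*

1. *The OGA is almost optimal, with $A$ depending only on $\mu,\alpha$ and $C$.*
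2. *For every $s\ge2$ there are $c>0$ and $f\in\Sigma_k$, where $k\le c_0s/\mu$ and $c_0$ is absolute, such that every realization of OSGA($s$) satisfies*
$$\|f_n\|\ge c\,n^{-1/2-\alpha},\qquad n=1,2,\dots$$

There is no implication in the opposite direction either.

**Theorem 4.** *Let $t\ge1$ be an integer and $0<\mu<1$. There is a dictionary of coherence at most $\mu$ for which OSGA($s$) is almost optimal for every $s>t$, while OSGA($t$) fails at sparsity $\lceil\mu^{-2}\rceil+1$.*

**Remark 1.**

1. Theorem 2 with $t=1$ shows that the order $1/(\mu s)$ of the range in [5] cannot be improved for $s\geq2$, even among dictionaries on which the OGA satisfies (1) with $A$ independent of $\mu$.
2. The exponent in Theorem 3 cannot be made smaller than $1/2$. If $f=\sum a_i\varphi_i$, then $\|f_n\|^2=\langle f_n,f\rangle\le\|a\|_1\|f_n\|_{\mathcal D}$. The argument of DeVore and Temlyakov [11] then gives $\|f_n\|\le\|a\|_1n^{-1/2}$ for every $s$.
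3. By Theorems 2 and 4, for any $s\ne t$ and any $\mu>0$ there is a dictionary of coherence at most $\mu$ for which OSGA($s$) is almost optimal and OSGA($t$) fails at some finite sparsity.

The closest earlier examples treat one algorithm at a time. Temlyakov and Zheltov [3] showed that the OGA may never recover an element of sparsity $(1+1/\mu)/2$. Slow convergence on sparse elements was exhibited in [11] for the pure greedy algorithm, using an orthonormal basis with one extra vector; see [12] for related examples. Chen and Ge [13] gave a sharp example for a single step of the OSGA. We borrow the regular simplex from Cai, Wang and Xu [14], and the steering of the selection by rapidly decaying coefficients from Herzet et al. [15]. Xu [8] observed numerically that such coefficients slow down the OSGA. We know of no earlier dictionary that separates two step sizes in the sense of (1). The main difficulty is to prove (1) for all $f$ and $m$ on a dictionary that contains a trap for the other algorithm.

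Section 2 gives a criterion for almost optimality and a construction of dictionaries with prescribed linear relations. Sections 3, 4 and 5 prove Theorems 2, 3 and 4. Section 6 contains some closing remarks.

## 2. Preliminary Lemmas

We write $\tau_n=\|f_n\|_{\mathcal D}$. Every step selects an atom of correlation $\tau_n$, so
$$\|f_{n+1}\|^2\le\|f_n\|^2-\tau_n^2 .\tag{2}$$

Consider two properties.

**(N)** There is $K\ge1$ such that $|\langle x,h\rangle|\le K\sqrt m\,\|x\|_{\mathcal D}\|h\|$ for all $x\in\mathcal H$, $m\ge1$ and $h\in\Sigma_m$.

**(P)** There are an integer $A_0$ and a number $B_0$ with the following property. If $T\subset\mathcal D$ is finite and nonempty, $g\in\operatorname{span}T$ and $f=g+e$, then every realization of OSGA($s$) has $\tau_n\le B_0\|e\|_{\mathcal D}$ for some $n\le A_0|T|$.

Property (N) is a dual form of the Nikol'skii-type inequalities used in [16].

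**Lemma 1.** *If (N) and (P) hold, then OSGA($s$) is almost optimal, with $A$ depending only on $K,A_0,B_0,s$ and $C$.*

**Proof.** Fix $g\in\Sigma_m$. Put $\rho=\|f-g\|$ and $\Delta_n=\|f_n\|^2-\rho^2$. The vector $h=f_n-(f-g)$ belongs to $\Sigma_{m+sn}$. By (N),
$$\Delta_n=2\langle f_n,h\rangle-\|h\|^2\le K^2(m+sn)\tau_n^2.\tag{3}$$

Start from $e=f-g$. As long as some atom satisfies $|\langle e,\varphi\rangle|>\rho/\sqrt m$, replace $e$ by $e-\langle e,\varphi\rangle\varphi$. Each replacement lowers $\|e\|^2$ by more than $\rho^2/m$. Hence we reach a decomposition $f=g'+e$ with $g'\in\Sigma_{2m}$ and $\|e\|_{\mathcal D}\le\rho/\sqrt m$. By (P), (3) and the monotonicity of $\Delta_n$,
$$\Delta_{2A_0m}\le K^2B_0^2(1+2A_0s)\rho^2 .$$

By (2) and (3), the positive part of $\Delta_n$ is multiplied in each step by at most $1-1/(K^2(m+sn))$. For $A\ge2A_0$ this gives
$$\Delta_{Am}\le K^2B_0^2(1+2A_0s)\left(\frac{1+2A_0s}{1+As}\right)^{1/(K^2s)}\rho^2 .$$
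Choose $A$ so that the coefficient of $\rho^2$ is at most $C^2-1$, and take the infimum over $g$. $\square$

We now describe the construction. Let a countable index set be partitioned into singletons and pairs, called blocks. Let $b_i$ be unit vectors with dense span in a Hilbert space. Vectors from different blocks are orthogonal, and the two vectors of a pair have inner product $\nu\in[0,1/2]$. The Gram matrix $B$ then has spectrum in $[1/2,3/2]$.

Let $r_v$ be finitely supported sequences with $|r_v(i)|\le1$, called relations. We assume:

- $r_v=1$ on a set $Y_v$ of singletons, on which all other relations vanish;
- each block meets the supports of at most two relations;
- $|\operatorname{supp}r_v|\le\Gamma|Y_v|$ and $|Y_v|\ge y\ge10$ for all $v$.

Put $R_v=\sum_i r_v(i)b_i$, and let $P$ be the orthogonal projection onto the closed span of the $R_v$. Define
$$\mathcal H=\ker P,\qquad w_i=b_i-Pb_i,\qquad \varphi_i=w_i/\|w_i\|,\qquad\mathcal D=\{\varphi_i\}.$$
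We identify atoms with their indices. For $x\in\mathcal H$ we write $x[i]=\langle x,b_i\rangle=\langle x,w_i\rangle$. Then
$$\sum_i r_v(i)\,x[i]=0\quad\text{for every }v.\tag{4}$$

**Lemma 2.** *The following statements hold.*

1. *$\|Pb_i\|^2\le5/y$. Hence $|x[i]|\le|\langle x,\varphi_i\rangle|\le(1-5/y)^{-1/2}|x[i]|$.*
2. *For every finite sum $h=\sum a_iw_i$ there is a square-summable sequence $(\lambda_v)$ with*
$$h[\,\cdot\,]=B\Big(a+\sum_v\lambda_vr_v\Big).\tag{5}$$
3. *Property (N) holds with $K$ depending only on $\Gamma$.*

**Proof.** The assumptions give $\|\sum\lambda_vr_v\|_2^2\le2\Gamma\sum\lambda_v^2|Y_v|$ and
$$\sum\lambda_v^2|Y_v|\le\Big\|\sum\lambda_vR_v\Big\|^2\le3\Gamma\sum\lambda_v^2|Y_v| .$$
So the range of $P$ consists of the sums $\sum\lambda_vR_v$ with $\sum\lambda_v^2|Y_v|<\infty$. Consequently $h=\sum c_ib_i$ with $c=a+\sum\lambda_vr_v$, which proves (5).

For each $i$, at most two of the numbers $\langle b_i,R_v\rangle$ are nonzero, and each has modulus at most $3/2$. Therefore $|\langle b_i,z\rangle|^2\le(9/2y)\|z\|^2$ for $z$ in the range of $P$. This proves the first statement.

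For the third, let $a$ be supported on a set $T$ with $|T|\le m$. Call $v$ full if $|T\cap Y_v|\ge|Y_v|/2$, and put $c'=a+\sum_{v\text{ full}}\lambda_vr_v$. Then $h=\sum c'_iw_i$, and $c'$ has at most $(1+2\Gamma)m$ nonzero entries. Since $c=\lambda_v$ on $Y_v\setminus T$,
$$\|c-c'\|_2^2\le2\Gamma\sum_{v\text{ not full}}\lambda_v^2|Y_v|\le4\Gamma\|c\|_2^2 .$$
Also $\|c\|_2^2\le2\|h\|^2$. Thus $\|c'\|_1\le K\sqrt m\|h\|$ with $K=K(\Gamma)$. Finally, $|\langle x,h\rangle|\le\|x\|_{\mathcal D}\|c'\|_1$. $\square$

In Sections 3 and 4 the indices are grouped into finite *cells* $v=(s,j)$, $j\ge1$, with one relation for each cell. The cells with a fixed $s$ form the $s$-th *chain*. We write $v^\pm=(s,j\pm1)$ for the successor and predecessor of $v$, and $T_v$ for the part of a set $T$ lying in $v$. The relation $r_v$ is supported on $v$ and $v^+$. Different chains therefore span orthogonal subspaces.

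## 3. Proof of Theorem 2

Put $\eta=1/(4t(t+1))$, so that $\mu\le\eta/40$. For each $s>t$ we form a chain with the parameters
$$k=\lfloor1/(\mu s)\rfloor+2,\qquad q=s(k-1)+1,\qquad\delta=1/q .$$
Note that $q-1>1/\mu$ and $\eta q\ge40$. Each cell of this chain consists of $q$ singletons, numbered $1,\dots,q$. Define
$$r_v=1\ \text{ on }v,\qquad r_v=-\varepsilon\delta^{i-1}\ \text{ at the index }i\le k\text{ of }v^+,$$
and $r_v=0$ elsewhere. Here $\varepsilon=\varepsilon_s\in(0,1/10]$ will be chosen small.

Lemma 2 applies with $Y_v=\{k+1,\dots,q\}$, $\Gamma=5$ and $y=160$. In particular, (N) holds with an absolute constant, and $|\langle x,\varphi_i\rangle|\le1.1|x[i]|$.

For $\varepsilon=0$, the atoms of each cell form a regular simplex with inner products $-1/(q-1)$, and different cells are orthogonal. On a fixed chain, the operator $\lambda\mapsto q^{-1/2}\sum\lambda_vR_v$ differs from its isometric value at $\varepsilon=0$ by $O(\varepsilon)$ in norm. Hence $P$ converges in operator norm as $\varepsilon\to0$. It follows that $\|w_i\|^2\to1-1/q$ uniformly on the chain, and that the coherence is at most $\mu$ if every $\varepsilon_s$ is small enough.

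**Lemma 3.** *If $\varepsilon_s$ is small enough, OSGA($s$) fails at sparsity $k$.*

**Proof.** Take $f=\sum_{i\le k}\delta^{i-1}w_i$ in the first cell of the $s$-th chain. Label the cells of this chain $1,2,\dots$ For $j\ge1$ and $1\le l\le k-1$, say that the algorithm is in state $(j,l)$ if it has selected only atoms of this chain, and the unselected indices of the chain are:

- the index $k$ in each cell $u<j$;
- the indices $l,\dots,k$ of cell $j$, together with a set $Z\subset Y_j$ of size $(s-1)(k-l)$;
- all indices in the cells $u>j$.

The initial state is $(1,1)$. We show that in state $(j,l)$ the residual is nonzero, and that the next step selects the index $l$ of cell $j$ and $s-1$ elements of $Z$. The new state is then $(j,l+1)$, or $(j+1,1)$ if $l=k-1$, and the lemma follows by induction.

By (5), an unselected index $i$ of cell $u$ satisfies
$$f_n[i]=\lambda_u+L_u\delta^{i-1}\mathbf 1_{i\le k},\qquad L_1=1,\quad L_u=-\varepsilon\lambda_{u-1}\ \ (u\ge2).$$
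Let $M_u$ be the maximum of $|f_n[i]|$ over cell $u$. By (4),
$$\Big|\sum_{i\in\text{cell }u}f_n[i]\Big|\le2\varepsilon M_{u+1}.\tag{6}$$

For $u<j$ this says that $M_u\le2\varepsilon M_{u+1}$. Put $M=\sup_{u>j}M_u$. For $u>j$ we have $|\lambda_u|\le M_u$, and (6) gives $q|\lambda_u|\le2|L_u|+2\varepsilon M$. Therefore
$$M_u\le|\lambda_u|+|L_u|\le2|L_u|+\varepsilon M\le2\varepsilon|\lambda_j|+3\varepsilon M,$$
and so $M\le3\varepsilon|\lambda_j|$.

Cell $j$ has $d=s(k-l)+1\ge3$ unselected indices. Put $\ell=L_j\delta^{l-1}$ and $\bar a=(1+\delta+\dots+\delta^{k-l})/d$, so that $\delta<\bar a<1/2$. By (6),
$$d\,|\lambda_j+\ell\bar a|\le6\varepsilon^2|\lambda_j|.$$

Suppose that $\ell=0$. Then $\lambda_j=0$, so $M_u=0$ for all $u\le j$. For $u<j$ this gives $\lambda_u=-L_u\delta^{k-1}$, that is, $L_{u+1}=\varepsilon\delta^{k-1}L_u$. Since $L_1=1$, we get $L_j\ne0$, a contradiction. Thus $\ell\neq0$.

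Up to errors $O(\varepsilon)$, uniformly in $j$, the numbers $|f_n[i]/\ell|$ are
$$1-\bar a\ \text{ at }l,\qquad\bar a\ \text{ on }Z,\qquad\bar a-\delta^{i-l}\ \text{ for }l<i\le k,\qquad0\ \text{ elsewhere}.$$
The first value is strictly larger than the second, and the second is strictly larger than the rest. The gaps are bounded below in terms of $q$ alone. Since $\|w_i\|^2\to1-1/q$ uniformly, the correlations have the same order for small $\varepsilon$. $\square$

It remains to show that the smaller step sizes escape these traps. They do select useless atoms, but too few to sustain the process of Lemma 3.

**Lemma 4.** *For every step size at most $t$, property (P) holds with $B_0=10$ and $A_0$ depending only on $t$.*

**Proof.** Let $f=g+e$ with $g\in\operatorname{span}T$, and put $\omega=\|e\|_{\mathcal D}$. At time $n$, let $W_v$ be the set of indices of $v$ outside $T\cup S_n$. Call $v$ *heavy* if
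$$|T_v|\ge\eta q/10\quad\text{or}\quad|W_v|<\eta q,$$
and *light* otherwise. Here $q$, and below $k,\delta,\varepsilon$, are the parameters of the chain containing $v$. A heavy cell remains heavy.

Suppose that $\tau=\tau_n>10\omega$, and let $v$ be light. Applying (5) to $f_n-e\in\operatorname{span}(T\cup S_n)$, we get
$$f_n[i]=e[i]+\lambda_v+\ell_i\qquad(i\in W_v).$$
Here $\ell_i=-\varepsilon\lambda_{v^-}\delta^{i-1}$ if $i\le k$ and $v^-$ exists, and $\ell_i=0$ otherwise.

If $i<i'$ are the two smallest elements of $W_v$, then
$$(1-\delta)|\ell_i|\le|\ell_i-\ell_{i'}|\le2(\tau+\omega).$$
Summing a geometric series gives $\sum_{i\in W_v}|\ell_i|\le2.3\tau$. By (4), the sum of $f_n[i]$ over $v$ has modulus at most $2\varepsilon\tau$, and the selected indices contribute zero to it. Hence
$$|W_v||\lambda_v|\le|T_v|\tau+|W_v|\omega+2.5\tau .$$
Since $|W_v|\ge\eta q\ge40$ and $|T_v|<\eta q/10$, we obtain $|\lambda_v|<0.3\tau$.

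Thus $|f_n[i]|\le\tau/2$ for all $i\in W_v$ with $i>k$. If $v^-$ is light or absent, the same bound holds on all of $W_v$. Consequently, an atom of correlation $\tau$ must be of one of three kinds:

- an atom of $T$;
- an atom of a heavy cell;
- one of the first $k$ atoms in the successor of a heavy cell.

Now suppose that $\tau_0,\dots,\tau_{n-1}$ all exceed $10\omega$. In each of the first $n$ steps, mark one selected atom of maximal correlation. The $n$ marked atoms are distinct.

The set $T$, the cells with $|T_v|\ge\eta q/10$, and their successors contain at most $(1+20/\eta)|T|$ marked atoms. Consider any other cell that is heavy at time $n$. It accounts for fewer than $\eta q$ marked atoms outside $T$ that were selected in it while it was heavy, and for at most $k$ marked atoms in its successor. On the other hand, it contains at least $(1-1.1\eta)q$ elements of $S_n$.

We have $|S_n|\le tn$ and $k\le(1/(t+1)+\mu)q$. Therefore
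$$n\le\Big(1+\frac{20}\eta\Big)|T|+\vartheta n,\qquad
\vartheta=\frac{t\,(\eta+\mu+1/(t+1))}{1-1.1\eta}\le\frac{1-0.74/(t+1)}{1-0.275/(t+1)}<1 .$$
Hence $n\le A_0|T|$, with $A_0$ depending only on $t$. $\square$

**Proof of Theorem 2.** The first assertion follows from Lemmas 1, 2 and 4. The second is Lemma 3. $\square$

## 4. Proof of Theorem 3

In this construction each cell has two competing sides. Completing one side ends the approximation, while completing the other passes a remainder to the next cell. Some atoms on the second side come in positively correlated pairs. The OGA takes at most one atom from a pair, whereas the OSGA takes both often enough to change the outcome.

Put $\nu=1/\lceil1000/\mu\rceil$ and $\theta=\nu/1000$. Choose an integer $G\ge2$ with $G^{-\alpha}\le\theta$, and put $\varepsilon=\theta/G$. For $s\ge2$ and $j\ge1$, let the cell $v=(s,j)$ have the parameters
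$$p=4000\,sG^{j-1},\qquad N=4p/\nu ,$$
so that $p=250\theta N$. It consists of three sets:

- $X_v$, made of $N$ singletons;
- $Y_v$, made of $N-3p/4$ singletons;
- $\Pi_v$, made of $p$ pairs with inner product $\nu$.

Assign distinct numbers $\zeta\in[\nu/2,3\nu/5]$ to the pairs of the cell. Define
$$r_v=\begin{cases}
-1&\text{on }X_v,\\
1&\text{on }Y_v,\\
(1+\zeta)/(1+\nu)&\text{on the pair with number }\zeta,\\
\varepsilon&\text{on }X_{v^+},
\end{cases}$$
and $r_v=0$ elsewhere.

Lemma 2 applies with $\Gamma=2(G+3)$ and $y=5/\theta$. Thus (N) holds, the coherence is at most $(\nu+\theta)/(1-\theta)\le\mu$, and
$$|x[i]|\le|\langle x,\varphi_i\rangle|\le(1+\theta)|x[i]|.\tag{7}$$

Let $f=g+e$ with $g\in\operatorname{span}T$, where $T$ is a union of blocks, and put $\omega=\|e\|_{\mathcal D}$. An unselected atom of $\Pi_v$ is called *intact* if its partner is unselected, and a *remnant* otherwise. Apply (5) to $f_n-e$. For unselected $i\in(Y_v\cup\Pi_v)\setminus T$ we obtain
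$$|f_n[i]-\gamma_i\lambda_v|\le(1+\nu)\omega,\qquad
\gamma_i=\begin{cases}1&\text{for }i\in Y_v,\\1+\zeta&\text{for }i\text{ intact},\\(1-\nu)(1+\zeta)&\text{for a remnant }i.\end{cases}\tag{8}$$
For a remnant $i$ with partner $i'$, subtract $\nu$ times row $i'$ of (5) from row $i$, and use $f_n[i']=0$.

Let $M_v$ be the sum of the weights $r_v(i)\gamma_i$ over these indices $i$. The weight equals $1$ on $Y_v$. It lies in $[1,1+\nu]$ for an intact atom and in $[1-\nu,1]$ for a remnant.

**Lemma 5.** *The OGA has property (P), with constants depending only on $\theta$ and $G$.*

**Proof.** After at most doubling $T$, we may assume that it is a union of blocks. Call $v$ *heavy* if $|T_v|\ge\theta N$, and *light* otherwise. We claim that, as long as all earlier $\tau_n$ exceed $\omega/\theta$, every light cell $v$ satisfies:

(a) no atom of $Y_v\setminus T$ has been selected, and at most one atom has been selected from each pair outside $T$;

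(b) if $v^-$ is light or absent, no atom of $v\setminus T$ has been selected.

Assume that this holds at time $n$ and that $\tau=\tau_n>\omega/\theta$. For a light cell, (a) gives
$$M_v\ge N-\tfrac34p+(1-\nu)p-|T_v|\ge(1+61\theta)N .$$
By (8) and $|T_v|<\theta N$, the part of the sum (4) over $Y_v\cup\Pi_v$ differs from $M_v\lambda_v$ by at most $3\theta N\tau$. The part over $X_{v^+}$ has modulus at most $\varepsilon GN\tau=\theta N\tau$. Hence
$$\Big|M_v\lambda_v-\sum_{i\in X_v}f_n[i]\Big|\le4\theta N\tau.\tag{9}$$
It follows that
$$|\lambda_v|\le\frac{1+4\theta}{1+61\theta}\,\tau\le(1-50\theta)\tau .$$
By (7) and (8), the atoms of $Y_v\setminus T$ and the remnants outside $T$ have correlation less than $\tau$. So the next step preserves (a).

Suppose in addition that $v^-$ is light or absent. By (b) and (5),
$$f_n[i]=e[i]-\lambda_v+\varepsilon\lambda_{v^-}\qquad(i\in X_v\setminus T),$$
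where the last term has modulus at most $\theta\tau$, or is absent. Substituting into (9) gives
$$(M_v+|X_v\setminus T|)\,|\lambda_v|\le7\theta N\tau .$$
Thus $|\lambda_v|\le7\theta\tau$, and every atom of $v\setminus T$ has correlation less than $\tau/2$. So (b) is preserved as well.

By (b), all atoms selected while $\tau_n>\omega/\theta$ lie in $T$, in heavy cells, or in their successors. A cell has at most $3N$ atoms. The number of these steps is therefore at most $(1+3(G+1)/\theta)|T|$. $\square$

**Lemma 6.** *Let $s\ge2$, and let $f=\sum_{i\in X_1}w_i$, where $X_1$ belongs to the first cell of the $s$-th chain. Then OSGA($s$) selects exactly the atoms of $Y_1\cup\Pi_1$, then those of $Y_2\cup\Pi_2$, and so on. At the time $n_j$ when it starts on cell $j$,*
$$\|f_{n_j}\|^2\ge(\theta^2/G)^{j-1}.$$

**Proof.** Suppose that the selected set consists of all the sets $Y_u\cup\Pi_u$ with $u<j$ and a proper subset of $Y_j\cup\Pi_j$. Use (5) and (8) with $T=X_1$ and $e=0$. Then $f_n[i]$ has a constant value $\xi_u$ on $X_u$. With the convention $\varepsilon\lambda_0=1$, formulas (5) and (4) give
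$$\xi_u=\varepsilon\lambda_{u-1}-\lambda_u,\qquad\xi_u=m_u\lambda_u+\theta\xi_{u+1},\tag{10}$$
where $m_u=M_u/|X_u|$. We have $m_u=0$ for $u<j$, and $0\le m_u\le1+0.32\nu$ for all $u$.

Put $\Lambda=\sup_{u>j}\max(|\lambda_u|,|\xi_u|)$, which is finite. From (10),
$$(1+m_u)\lambda_u=\varepsilon\lambda_{u-1}-\theta\xi_{u+1}.$$
Together with the first equation of (10), this yields $\Lambda\le2\varepsilon(|\lambda_j|+\Lambda)+\theta\Lambda$. Hence
$$\Lambda\le3\theta|\lambda_j|,\qquad|\xi_j|\le(m_j+\theta)|\lambda_j|,\qquad\xi_u=\theta^{j-u}\xi_j\quad(u<j).$$
The first equation of (10) also telescopes to $\lambda_j+\sum_{u\le j}\varepsilon^{j-u}\xi_u=\varepsilon^{j-1}$. Therefore
$$|\lambda_j|\ge\varepsilon^{j-1}/3.\tag{11}$$

By (7) and (8), the correlations divided by $|\lambda_j|$ satisfy the following bounds.

| Unselected atoms | Correlation divided by $\lvert\lambda_j\rvert$ |
|---|---|
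| intact atoms of $\Pi_j$ | at least $1+\nu/2$ |
| $Y_j$ | in $[1,1+\theta]$ |
| remnants in $\Pi_j$ | in $[1-\nu,1)$ |
| $X_j$ | at most $(1+\theta)(m_j+\theta)$, which is less than $1+\nu/2$ |
| outside cell $j$ | at most $1/10$ |

For $i\in\Pi_j$, the only nonzero inner product $\langle b_i,R_u\rangle$ is $\langle b_i,R_j\rangle=1+\zeta$. So $Pb_i$ is $1+\zeta$ times a vector depending only on $j$. It follows that the two atoms of an intact pair have equal correlations, and that this correlation increases strictly with $\zeta$.

We can now follow the algorithm through cell $j$, with $p$ and $N$ the parameters of this cell.

*While at least $s$ intact atoms remain*, a step selects $\lfloor s/2\rfloor$ whole pairs and, if $s$ is odd, one atom of a further pair. Each step that creates a remnant uses at least two pairs. Thus at most $p/2$ remnants are created.

*Once fewer than $s$ intact atoms remain*, we have
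$$M_j\le N-\tfrac34p+\tfrac12p+2s\le N-\tfrac15p,$$
that is, $m_j\le1-50\theta$. The atoms of $Y_j$ now beat those of $X_j$. So the algorithm takes the remaining intact atoms and continues with $Y_j$.

*Once fewer than $s$ atoms of $Y_j$ remain*, we have $m_j\le1/2$. The remnants then beat all atoms outside $Y_j\cup\Pi_j$.

The number $|Y_j\cup\Pi_j|=N+5p/4$ is divisible by $s$. Hence this set is exhausted exactly at the end of a step, and the induction passes to cell $j+1$.

At time $n_j$ we have $f_{n_j}[i]=\lambda_j$ on $Y_j$, and the corresponding vectors $b_i$ are orthonormal. By Bessel's inequality and (11),
$$\|f_{n_j}\|^2\ge|Y_j|\,\varepsilon^{2(j-1)}/9\ge(G\varepsilon^2)^{j-1}=(\theta^2/G)^{j-1}.\qquad\square$$

**Proof of Theorem 3.** The first assertion follows from Lemmas 1, 2 and 5. The element of Lemma 6 has sparsity at most $16000s/\nu\le c_0s/\mu$.

Given $n\ge1$, choose $j\ge2$ with $n_{j-1}<n\le n_j$. Cell $u$ takes at least $G^{u-1}$ steps, so $n\ge G^{j-3}$. Since $\theta\ge G^{-\alpha}$,
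$$\|f_n\|^2\ge\|f_{n_j}\|^2\ge G^{-(1+2\alpha)(j-1)}\ge(G^2n)^{-1-2\alpha}.\qquad\square$$

## 5. Proof of Theorem 4

Let $b_1,b_2,\dots$ be the standard basis of $\ell_2$, and write $x(j)=\langle x,b_j\rangle$. Put
$$N=\lceil\mu^{-2}\rceil,\qquad Q=N+2t,\qquad\alpha_1=\frac1{2Q+2},\qquad\alpha_{l+1}=\alpha_l^3 .$$
Split the indices $j>N$ into consecutive groups of size $t$. Let $\psi(j)=\alpha_l$ on the $l$-th group. For $j\le N$, give $\psi(j)$ the constant positive value that makes $\|\psi\|=1$. Set $\mathcal D=\{\psi,b_1,b_2,\dots\}$.

We have
$$t\sum_{l'\ge l}\alpha_{l'}^2<\alpha_l/2.\tag{12}$$
It follows that $\psi(j)$ is nonincreasing and at most $\mu$, so the coherence is at most $\mu$. Moreover, for every nonempty index set $U$,
$$\sum_{j\in U}\psi(j)\le Q\max_{j\in U}\psi(j).\tag{13}$$

**Failure of OSGA($t$).** Take $f=\psi-\sum_{j\le N}\psi(j)b_j\in\Sigma_{N+1}$. Suppose that the first $l-1$ groups, and nothing else, have been selected. The atoms of the $l$-th group then have correlation $\alpha_l$. By (12), all other atoms have smaller correlation. So the algorithm selects one group in each step and never terminates.

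**Property (N).** Outside a set of at most $m$ coordinates, an element $h\in\Sigma_m$ is a multiple of $\psi$. By (13), $\|h\|_{\ell_1}\le(\sqrt m+Q)\|h\|$. This gives (N) with $K=Q+1$.

**Property (P) for $s>t$.** Let $f=g+e$ with $g\in\operatorname{span}T$, and put $\omega=\|e\|_{\mathcal D}$. Among the first $|T|+N+2$ steps there is one that selects no new element of $T\cup\{\psi,b_1,\dots,b_N\}$. Let it lead from $f_n$ to $f_{n+1}$, and let $\vartheta$ be the smallest correlation of the $s$ atoms selected in it. All atoms not selected in this step have correlation at most $\vartheta$.

We claim that $\vartheta\le3\omega$. We may assume that $\vartheta>0$. Then the selected atoms are $b_j$, $j\in I$, where $j>N$ and $b_j\notin T\cup S_n$. There is a number $\lambda$ such that
$$f_n(j)=e(j)+\lambda\psi(j)\qquad(j\in I).$$
Let $\alpha_l=\max_{j\in I}\psi(j)$. Since $|I|>t$, the set $I$ meets a later group. Hence $\vartheta\le\omega+|\lambda|\alpha_l^3$.

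In the identity $\langle f_n,\psi\rangle=\sum_j\psi(j)f_n(j)$, separate the terms with $j\in I$. Using (13), we get
$$|\lambda|\alpha_l^2\le(Q+1)\vartheta+Q\omega .$$
Since $\alpha_l\le1/(2Q+2)$, these two inequalities give $\vartheta\le\omega+\vartheta/2+\omega/2$. This proves the claim.

Let $U=\{j:b_j\notin S_{n+1}\}$. Let $x$ and $\psi_U$ be the restrictions of $f_n$ and $\psi$ to $U$, so that $\|x\|_{\ell_\infty}\le\vartheta$. If $\psi\notin S_{n+1}$, then $f_{n+1}=x$. Otherwise
$$f_{n+1}=x-\frac{\langle x,\psi_U\rangle}{\|\psi_U\|^2}\,\psi_U .$$
In both cases (13) gives $\tau_{n+1}\le(Q+1)\vartheta\le3(Q+1)\omega$. Thus (P) holds with $A_0=N+3$ and $B_0=3(Q+1)$. Lemma 1 completes the proof. $\square$

## 6. Concluding Remarks

Within the range of order $1/(\mu s)$, small coherence makes both the OGA and the OSGA nearly optimal. Beyond that range, even an inequality for the OGA at all sparsity levels does not make the OSGA terminate on sparse elements. It also does not guarantee any power rate on them better than $n^{-1/2}$, which holds for every dictionary.

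Lemma 3 has a finite-dimensional consequence. Take $t=1$, $s\ge100$ and $\mu\le s^{-2}$, so that $k\ge s$. The first two cells of the $s$-th chain form a finite system whose restricted isometry constant of order $7k$ is at most $7k\mu<1/8$. Yet $f_k\ne0$ for the $k$-sparse element of Lemma 3. So the statement in the arXiv version of [9, Theorem 2], which assumes only this restricted isometry bound, cannot hold for large step sizes.

We leave three questions open. Can one take $\alpha=0$ in Theorem 3? Can the slow convergence of Theorem 3 occur with $A$ independent of $\mu$? Is every subset of $\mathbb N$ the set of almost optimal step sizes of some dictionary?
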